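# Exact Minimax Errors for Transfer Learning in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known estimation bounds for sparse transfer learning hold up to unspecified constants. When the target and source samples have comparable sizes, the whole benefit of transfer lies in those constants. We determine the minimax $\ell_q$ error up to a factor $1+o(1)$. The result covers every $1\le q<2$, unknown heterogeneous design covariances, and arbitrarily small target samples. It also covers $q=2$ when the target size exceeds $s\log p$ in order. One estimator attains all these errors without knowing the sparsity $s$, the transferring level $h$, or $q$. For smaller target samples the $\ell_2$ formula can fail. In an explicit regime we find the exact error there too. It is larger by a factor of up to $(\kappa+1)/(2\sqrt\kappa)$, where $\kappa$ bounds the condition number of the unknown target covariance.

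## 1 Introduction

Related source samples can improve a regression fitted to a limited target sample. The gain depends on how much the sources reduce the noise and how far their coefficients are from the target. Convergence rates describe this trade-off only coarsely: they cannot distinguish a source that halves the error from one that is useless. This paper computes the trade-off exactly, to first order.

### 1.1 Error bounds in high-dimensional transfer learning

We observe
$$y_k=X_k\beta_k+\epsilon_k,\qquad X_k\in\mathbb R^{n_k\times p},\qquad k\in\{0\}\cup\mathcal A,$$
where $0$ is the target and $\mathcal A=\{1,\dots,K\}$ is the transferring set. The vector $\beta_0$ is $s$-sparse and $\|\beta_k-\beta_0\|_1\le h$. Write $n_{\mathcal A}=\sum_{k\in\mathcal A}n_k$ and $n=n_0+n_{\mathcal A}$.

The main theorem of Liu (2023) gives the following bounds for the estimator $\mathcal A$-UTrans:
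$$
\|\hat\beta_0-\beta_0\|_2\lesssim\sqrt{\frac{s\log p}{n}}+\Big(\frac{\log p}{n}\Big)^{1/4}\sqrt h,\qquad
\|\hat\beta_0-\beta_0\|_1\lesssim s\sqrt{\frac{\log p}{n}}+\Big(\frac{\log p}{n}\Big)^{1/4}\sqrt{sh}.\tag{1}
$$
Its proof needs $n_0\asymp n$, as He et al. (2024) note. For general sample sizes and a common covariance, Li, Cai and Li (2022) show that the squared $\ell_2$ minimax rate is
$$\frac{s\log p}{n}+\min\Big\{\frac{s\log p}{n_0},\ h\sqrt{\frac{\log p}{n_0}},\ h^2\Big\}.$$
Tian and Feng (2023) obtain the $\ell_1$ bound $s\sqrt{\log p/n}+h$ when the covariances are similar in an $\ell_1$ operator-norm sense. Li et al. (2024) and He et al. (2024) dispense with this similarity. The latter reach the optimal $\ell_2$ rate under conditions that include $n_0\gtrsim s\log p$. Chakraborty and Maity (2026) study the cost of adapting to source-specific biases. None of these results identifies the minimax constant.

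Exact constants are known for a single sample. See Abramovich et al. (2006) for the sequence model, and Su and Candès (2016) and Guo et al. (2024) for isotropic regression. Banerjee et al. (2020) give precise risks for thresholding with side information in the sequence model.

We make three contributions.

1. We identify the exact minimax $\ell_1/\ell_2$ errors of transfer learning, and those for all intermediate losses (Theorems 1 and 2). To our knowledge, these are the first exact constants for this model.
2. We attain them adaptively. The covariances need not be known, sparse, or similar to each other.
3. We show that the $\ell_2$ loss is exceptional. With scarce target data, not knowing the target covariance can change the minimax constant, and we compute the new constant (Theorem 3).

## 2 Ranked Transfer Learning

**Notations.** Limits are taken as $p\to\infty$, and "w.h.p." means with probability tending to one. For an index set $B\subset[p]$, the vector $x_B$ agrees with $x$ on $B$ and is zero elsewhere. The $i$-th largest absolute entry of $x$ is $|x|_{(i)}$, and $|x|\wedge t$ is taken entrywise. The letter $C$ denotes constants that may change from line to line.

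Let $\sigma_k^2$ bound the noise level of sample $k$, and let $\omega_k$ bound the diagonal of its precision matrix, as in C1–C2 below. Define
$$\nu_k=\frac{n_k}{\sigma_k^2\omega_k},\qquad \nu_{\mathcal A}=\sum_{k\in\mathcal A}\nu_k,\qquad \nu=\nu_0+\nu_{\mathcal A},\qquad a=\frac{\nu_0}{\nu},$$
$$L=\log p,\qquad \tau=\sqrt{L/\nu_{\mathcal A}},\qquad \tau_0=\sqrt{L/\nu_0},\qquad \lambda_j=\sqrt{2\log(p/j)},\qquad \psi_j=\lambda_j/\sqrt{\nu_0}.$$
Finally, put $h_*=\sum_{j\le s}\psi_j$ and $\bar h=\min(h,h_*)$.

### 2.1 RTrans: estimation with known $\mathcal A$

The estimator has a slack parameter $\eta\in(0,1/2]$ and uses two routines.

**Debiasing.** For sample $k$, write $X=X_k$, $N=n_k$, $t=\sqrt{L/N}$, and
$$\Phi_t(u,v)=t\|u\|_1\|v\|_2+t\|u\|_2\|v\|_1+t^2\|u\|_1\|v\|_1.$$
Let $Z\in\mathbb R^{N\times p}$ have the smallest Frobenius norm subject to the following constraints, for all $u,v\in\mathbb R^p$:
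$$
\begin{gathered}
\max_j\|Z_{\cdot j}\|_2^2\le(1+\eta)\omega_kN,\qquad
|u^\top(I-Z^\top X/N)v|\le C_1\Phi_t(u,v),\\
\|Zu\|_2\le C_1\sqrt N\,(\|u\|_2+t\|u\|_1).
\end{gathered}\tag{2}
$$
Set $Z=0$ if there is no such matrix. For a response vector $y$, define
$$\tilde b\in\arg\min_b\Big\{\frac{\|y-Xb\|_2^2}{2N}+C_2t\|b\|_1\Big\},\qquad \mathrm{Db}(X,y)=\tilde b+\frac{Z^\top(y-X\tilde b)}{N}.\tag{3}$$
Here $C_1,C_2$ are large constants that depend only on the constant $\Lambda$ of C1. This is the debiased Lasso of Javanmard and Montanari (2014), with their entrywise constraint strengthened to control all sparse directions.

**Selection.** Given $Y\in\mathbb R^p$ and $G\subset[p]$, find the largest $i\le|G|$ such that
$$|Y_G|_{(i)}\ge\theta\big(\sqrt{2\log(|G|/i)}+\eta\sqrt L\big).\tag{4}$$
Let $\mathrm{Sel}(Y,G,\theta)$ be the indices of the $i$ largest entries in $G$, or the empty set if no such $i$ exists. Ties are broken by index. This is a conservative form of the step-up rule of Benjamini and Hochberg (1995), which Abramovich et al. (2006) used for estimation.

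**Algorithm RTrans.** Put $\theta_{\mathcal A}=(1+2\eta)/\sqrt{\nu_{\mathcal A}}$ and $\theta_0=(1+2\eta)/\sqrt{\nu_0}$.

1. Retain the sources with $\nu_k\ge\eta\nu_{\mathcal A}/K$. Let $W$ be the average of their vectors $\mathrm{Db}(X_k,y_k)$, with weights proportional to $\nu_k$.
2. Set $\hat S=\mathrm{Sel}(W,[p],\theta_{\mathcal A})$ and $\hat w=W_{\hat S}$. If $n_0<\eta^{-4}L$, output $\hat\beta_0=\hat w$ and stop.
3. Compute $D=\mathrm{Db}(X_0,y_0-X_0\hat w)$.
4. For $0\le l\le M=\lceil\log_2p\rceil$, let $G_l$ index the $\min(2^l,p)$ largest entries of $|W|$. Set $\hat F=\bigcup_l\mathrm{Sel}(D,G_l,\theta_0)$.
5. Output $\hat\beta_0=\hat w+D_{\hat F}$.

Thresholding an average of debiased estimators follows Lee et al. (2017). Correcting on the target follows Bastani (2021) and Li, Cai and Li (2022). Step 4 lowers the target threshold for variables that rank highly in the sources, even if Step 2 did not select them. It is related to the group-wise thresholds of Banerjee et al. (2020).

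### 2.2 Theoretical properties of RTrans

Let
$$\Theta_1(s,h)=\Big\{(\beta_0,\dots,\beta_K):\ \|\beta_0\|_0\le s,\ \max_{k\in\mathcal A}\|\beta_k-\beta_0\|_1\le h\Big\}.$$
Let $\Theta(s,h)$ be the subset on which the contrasts $\beta_k-\beta_0$ together occupy at most $C_0s$ coordinates, for a constant $C_0\ge1$. The first space is that of Li, Cai and Li (2022). For fixed $K$, the second is that of Liu (2023), up to the value of the constant. We use the following conditions.

- **C1.** The samples are independent. The rows of $X_k$ are i.i.d. $N(0,\Sigma_k)$. The eigenvalues of $\Sigma_k$ lie in $[1/\Lambda,\Lambda]$ for a constant $\Lambda$, and $\max_j(\Sigma_k^{-1})_{jj}\le\omega_k$.
- **C2.** The errors are independent of each other and of the designs, and $\mathbb Ee^{x\epsilon_{ki}}\le e^{\sigma_k^2x^2/2}$ for all $x$. The bounds $\Lambda$ and $\sigma_k^2,\omega_k\in[1/\Lambda,\Lambda]$ are known.
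- **C3.** We have $1\le s\le p^\gamma$ for a constant $\gamma<1$, together with $K\le p$ and $n_0=O(n_{\mathcal A})$.

Suprema over a parameter space also range over all covariances and error laws allowed by C1–C2. The central quantity is
$$
R_q=\max\Big\{\|u\|_q:\ u,v\in\mathbb R^s,\ \ \|u-v\|_1\le h,\ \ \nu_0u_j^2+\nu_{\mathcal A}v_j^2\le\lambda_j^2\ \text{ for all }j\le s\Big\}.\tag{5}
$$
It is the size of the largest target signal that stays below the joint detection boundary of the target and the sources.

**Proposition 1 (Evaluation of $R_q$).** Assume C1–C3 and let $1\le q\le2$.

(a) $R_q^q\asymp s\tau^q+\min(\bar h^q,\bar h\tau_0^{q-1})$. If $h\ge h_*$, then $R_q^q=\sum_{j\le s}\psi_j^q$.

(b) $R_1=(1-a)\bar h+\sqrt{ah_*^2-a(1-a)\bar h^2}$.

(c) If $\limsup a<1/2$, $h/\tau_0\to\infty$ and $h\le(1-2a)(1-a)^{-1/2}h_*$, then
$$R_2^2=(1+o(1))\bigg\{\frac{2s\log(p/s)}{\nu}+h\sqrt{2\Big(\frac1{\nu_0}-\frac1\nu\Big)\log\frac{p\tau_0}{h}}\bigg\}.$$

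**Theorem 1 (Lower bound).** Assume C1–C3 and $R_2=O(1)$. For every fixed $q\in[1,2]$ and $c>0$,
$$\inf_{\hat\beta}\sup_{\Theta(s,h)}P\big(\|\hat\beta-\beta_0\|_q\ge(1-c)R_q\big)\to1.$$

For the upper bound, call a sequence *negligible* if it is $o(\eta^r)$ for every fixed $r$.

- **C4.** The sequence $\rho=R_2^2+K^2(s\tau^2+\bar h\tau)+1/L$ tends to zero, and $\eta\to0$ slowly enough that $\rho$ is negligible.

For fixed $K$, Proposition 1(a) shows that $\rho\to0$ is equivalent to $R_2\to0$. One may take $\eta=1/\log(1/\bar\rho)$ for any upper bound $\bar\rho\to0$ on $\rho$. The single choice $\eta=1/\log\log p$ covers all $(s,h)$ with $\rho\le L^{-c}$ for a fixed $c>0$.

**Theorem 2 (Exact $\ell_1/\ell_2$ estimation errors of RTrans).** Assume C1–C4, and put $\Delta=\min(1,\sqrt s\,\tau_0)\sqrt s\,\tau$. For every fixed $q\in[1,2]$ and $c>0$,
$$\sup_{\Theta(s,h)}P\Big(\|\hat\beta_0-\beta_0\|_q>(1+c)R_q+C\Delta\,\mathbb 1\{q=2\}\Big)\to0.\tag{6}$$
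In addition:

(i) If $h\le h_*$, then (6) holds over $\Theta_1(s,h)$. If $h>h_*$, it holds over $\Theta_1(s,h)$ for the target-only estimator $Y_{\mathrm{Sel}(Y,[p],\theta_0)}$, where $Y=\mathrm{Db}(X_0,y_0)$.

(ii) If $\Sigma_k$ is known, one may use $Z=X_k\Sigma_k^{-1}$. Doing so for the target removes $\Delta$ from (6).

(iii) Suppose $KR_1$ is negligible. Then the last two constraints in (2) may be replaced by $\max_{i,j}|(I-Z^\top X/N)_{ij}|\le3C_1t$, and (6) holds without $\Delta$.

Four consequences follow.

First, $R_q$ is the exact minimax error for $1\le q<2$, with no lower bound on $n_0$. For $q=2$ we always have $\Delta=O(R_2)$, so RTrans is rate-optimal. It is exactly optimal if $s\log p=o(n_0)$ or $s\tau^2=o(R_2^2)$.

Second, when $n_0\asymp n$, the bounds (1) are of no smaller order than the target-only error, whereas (5) measures the gain. For example, take $a=1/2$. Transfer multiplies the optimal $\ell_1$ error by about $0.707$ at $h=0$ and $0.911$ at $h=h_*/2$. It brings no first-order gain once $h\ge h_*$.

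Third, no estimator satisfies (1) for general sample sizes. With $s=1$, $h=\tau_0\to0$ and $n_0=o(n)$, both bounds in (1) are $o(\tau_0)$, while $R_q\asymp\tau_0$. This agrees with the lower bound of Li, Cai and Li (2022).

Fourth, RTrans uses only polynomial-size convex programs under (iii), and under (ii) when all covariances are known. The general program (2) is convex, but we do not claim that it can be solved in polynomial time.

## 3 Scarce Target Data with Unknown Covariance

The term $\Delta$ cannot be removed in general. When $n_0\ll s\log p$, the shared signal that the sources fail to detect acts as an unobserved confounder in the target regression.

To measure its effect, take $\sigma_k=\omega_k=1$ for all $k$. Restrict the unknown target covariance to $I\preceq\Sigma_0\preceq\kappa I$, for a fixed $\kappa\in(1,\Lambda]$. Put
$$A=\sqrt{\frac{2s\log p}{n}},\qquad \chi=\frac{\kappa-1}{2\sqrt\kappa},\qquad R^\dagger=\sqrt{A^2+\min(h,\chi A)^2}.$$

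- **C5.** We have $\log s=o(L)$, $L=o(n_0)$, $n_0=o(sL)$ and $h\tau_0=o(A^2)$.

**Theorem 3 (Exact $\ell_2$ error with a scarce target).** Assume C1–C5 in this setting. Then $R_2=(1+o(1))A$, but the minimax $\ell_2$ error is $R^\dagger$. Precisely, for every $c>0$,
$$\liminf\ \inf_{\hat\beta}\sup_{\Theta(s,h)}P\big(\|\hat\beta-\beta_0\|_2\ge(1-c)R^\dagger\big)\ge\frac12,$$
$$\sup_{\Theta_1(s,h)}P\big(\|\check\beta-\beta_0\|_2>(1+c)R^\dagger\big)\to0.$$
Here $\check\beta=\hat w$ if $h\le\chi A$. Otherwise $\check\beta=\hat w+\tilde b$, where $\tilde b$ is the Lasso in (3) for $(X_0,y_0-X_0\hat w)$.

If $\Sigma_0$ is known, Theorem 2(ii) gives the error $(1+o(1))A$. For $h\ge\chi A$, the price of not knowing $\Sigma_0$ is therefore exactly
$$\sqrt{1+\chi^2}=\frac{\kappa+1}{2\sqrt\kappa},$$
the square root of the constant in the Kantorovich inequality. The conditions hold, for example, when $K=1$, $s\asymp n_0\asymp L^4$, $n\asymp L^6$ and $h\asymp A$.

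## 4 Broader Impact

Formula (5) tells a study designer how much worst-case accuracy a given source can add. Theorem 3 shows that knowledge of the target covariate distribution has a separate value that can be computed.

Our guarantees are asymptotic and hold with probability $1-o(1)$. They assume a known transferring set and known bounds $\sigma_k,\omega_k,\Lambda$. When $\Sigma_0$ is unknown, $\Delta\asymp R_2$, and neither Theorem 2(iii) nor Theorem 3 applies, we obtain the optimal $\ell_2$ rate but not its constant. Efficient computation for general unknown covariances also remains open.

## Appendix A: Technical proofs

The symbol $\zeta$ denotes a deterministic negligible sequence that may change from line to line. Negligibility is preserved by sums, positive powers, and multiplication by powers of $1/\eta$. A variable that is $O_P(\zeta)$ is at most $\sqrt\zeta$ w.h.p.

Define the convex set
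$$\mathcal E(x,y)=\{r'+r'':\ \|r'\|_\infty\le x,\ \|r''\|_2\le y\}.$$
Then $r\in\mathcal E(x,y)$ if and only if $|u^\top r|\le x\|u\|_1+y\|u\|_2$ for all $u$. For the "if" direction, let $r''$ be the soft thresholding of $r$ at level $x$, and test with $u=r''$.

**Lemma 1.** Let $X$ be a design with $N$ rows and covariance $\Sigma$ satisfying C1, and let $t=\sqrt{L/N}\le1$. Fix matrices $P,P'$ of operator norm at most $\Lambda$, and put $H=P^\top(X^\top X/N-\Sigma)P'$. With probability $1-O(p^{-2})$,
$$|u^\top Hv|\le C\Phi_t(u,v)\quad\text{for all }u,v.$$
For each fixed $v$, with the same probability, $\|Hv\|_\infty\le Ct\|v\|_2$ and $\|Xv\|_2\le C\sqrt N\|v\|_2$.

*Proof.* For fixed unit vectors, Bernstein's inequality gives
$$P\big(|u^\top Hv|>C(\sqrt{x/N}+x/N)\big)\le2e^{-x}.$$
Taking $x=3L$ proves the claims for fixed $v$.

Next take $1/4$-nets on every pair of supports of size $m$. There are at most $(9p)^{2m}$ pairs of net points. A union bound gives, simultaneously for all $m$,
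$$|u^\top Hv|\le C(t\sqrt m+t^2m)\quad\text{for all $m$-sparse unit }u,v.$$
The same bound for $(P,P)$ gives $\|XPu\|_2/\sqrt N\le C(1+t\sqrt m)$, and likewise for $P'$.

If unit vectors $u,v$ have sparsities $m_1,m_2$, it follows that
$$|u^\top Hv|\le C(t\sqrt{m_1}+t\sqrt{m_2}+t^2\sqrt{m_1m_2}).$$
Indeed, use the net bound if $t^2\max(m_1,m_2)\le1$, and Cauchy–Schwarz otherwise.

Finally, split a general unit vector $u$ into blocks of size $m_1=\lceil\|u\|_1^2\rceil$, in decreasing order of magnitude. The block norms sum to at most $1+\|u\|_1/\sqrt{m_1}\le2$. Do the same for $v$ and sum over pairs of blocks. ∎

In particular, with probability $1-O(p^{-2})$,
$$\|Xz\|_2^2/N\ge\|z\|_2^2/(2\Lambda)-Ct^2\|z\|_1^2\quad\text{for all }z,\qquad \|X^\top\epsilon/N\|_\infty\le C_2t/2.\tag{7}$$
The second bound follows from the column norms and C2.

**Lemma 2.** Let $y=Xb+\epsilon$, with the design and errors of sample $k$ and a fixed vector $b$. Put $\Gamma_q=\||b|\wedge t\|_q$, and assume $t=o(\eta)$ and $\Gamma_2=o(1)$. Let
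$$E=I-Z^\top X/N,\qquad \xi=Z^\top\epsilon/N,\qquad b^\flat=b_{\{j:|b_j|\le t\}}.$$
With probability $1-O(p^{-2})$, the matrix $X\Sigma^{-1}$ satisfies (2), and
$$\mathrm{Db}(X,y)=b+\xi-Eb^\flat+r,\qquad r\in\mathcal E(Ct\Gamma_2,C\Gamma_2^2).\tag{8}$$
For each fixed $v$, with the same probability,
$$Ev\in\mathcal E\big(Ct\|v\|_2,\ C\min(\|v\|_2,t\|v\|_1)\big).\tag{9}$$
Given $X$, each $\xi_j$ is sub-Gaussian with parameter $(1+\eta)/\nu_k$.

*Proof.* Feasibility follows from Lemma 1 with $(P,P')=(\Sigma^{-1},I)$ and $(\Sigma^{-1},\Sigma^{-1})$. The claim on $\xi$ follows from the first constraint in (2).

Let $T=\{j:|b_j|>t\}$ and $z=\tilde b-b_T$. Comparing the Lasso objective at $\tilde b$ and $b_T$, and using (7), gives
$$\frac{\|X(z-b^\flat)\|_2^2}{2N}+\frac{C_2t}{2}\|z\|_1\le\frac{\|Xb^\flat\|_2^2}{2N}+2C_2t\|z_T\|_1.$$
Since $\Gamma_2^2=|T|t^2+\|b^\flat\|_2^2$, Lemma 1 yields
$$\|Xz\|_2^2/N+t\|z\|_1\le CU,\qquad U=\Gamma_2^2+\Gamma_2\|z\|_2.$$
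By (7), $\|z\|_2^2\le C(U+U^2)$. Because $\Gamma_2=o(1)$, this implies
$$\|z\|_2\le C\Gamma_2,\qquad t\|z\|_1\le C\Gamma_2^2.\tag{10}$$
The identity in (8) holds with $r=Ez$. The bound on $r$ follows from (10) and the second constraint in (2).

That constraint also gives (9) when $t\|v\|_1\le\|v\|_2$. Otherwise, use the third constraint and $\|Xv\|_2\le C\sqrt N\|v\|_2$ to obtain $|u^\top Ev|\le C(\|u\|_2+t\|u\|_1)\|v\|_2$. ∎

**Lemma 3.** Assume $1/L$ is negligible. Fix $q\in[1,2]$ and deterministic sequences $\theta,m>0$, and put $t=\theta\sqrt L$. Let $Y=\mu+\xi+r$. Suppose that $\mu$, a set $B$, and at most $3L$ sets $G_l$ are measurable with respect to a $\sigma$-field given which each $\xi_j$ is sub-Gaussian with parameter $\theta^2$. Suppose that w.h.p.
$$\||\mu|\wedge t\|_q^q\le Cmt^q,\qquad |B|\le C\eta^{-2}m,\qquad r\in\mathcal E(\zeta t,\zeta t\sqrt m).$$
Then $F=\bigcup_l\mathrm{Sel}(Y,G_l,\theta)$ satisfies, w.h.p.,
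$$|F|\le C\eta^{-2}m,\qquad \|(Y-\mu)_{F\cup B}\|_q\le\zeta tm^{1/q}.$$

*Proof.* Enlarge $B$ to contain $\{j:|\mu_j|>\eta t/8\}$. Its size bound still holds.

Move the entries of $r''$ of size at most $\zeta t$ into $r'$. Then
$$\|r'\|_\infty\le2\zeta t\le\eta t/8,\qquad \|r''\|_q^q\le\|r''\|_2^2(\zeta t)^{q-2}\le\zeta^qt^qm.$$
Hence $B'=\{j:|r_j''|>\eta t/4\}$ has size at most $\zeta m$.

With $x=\eta\sqrt L/2$, define
$$T_l=\frac1{|G_l|}\sum_{j\in G_l}e^{(|\xi_j|/\theta-x)^2/2}\,\mathbb 1\{|\xi_j|\ge\theta x\}.$$
Integrating the sub-Gaussian tail gives
$$\mathbb ET_l\le2e^{-x^2/2}\Big(1+\int_0^\infty ye^{-xy}\,dy\Big)\le4p^{-\eta^2/8}.$$
Since $\eta^2L\ge\sqrt L$ eventually, $\sum_lT_l\le\zeta$ w.h.p.

Suppose the rule selects $i_l\ge1$ indices of $G_l$. Every selected $j\notin B\cup B'$ has $|\xi_j|/\theta\ge\sqrt{2\log(|G_l|/i_l)}+x$. By the definition of $T_l$, there are at most $i_lT_l$ such indices. Therefore $i_l\le2(|B|+|B'|)$, and
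$$|F\setminus B|\le|B'|+2(|B|+|B'|)\sum_lT_l\le\zeta m.$$
This proves the size bound.

W.h.p. $\|\xi\|_\infty\le2t$, so $\|\xi_{F\setminus B}\|_q\le\zeta tm^{1/q}$. The conditional mean of $\|\xi_B\|_q^q$ is at most $|B|t^qL^{-q/2}$, so the same bound holds for $\xi_B$. The bounds on $r'$ and $r''$ complete the proof. ∎

### Proof of Proposition 1

Let $x\in[0,1]$. Under the quadratic constraint in (5) and $|u_j-v_j|\le x\psi_j$, the largest value of $|u_j|$ is $\psi_j\varphi(x)$, where
$$\varphi(x)=(1-a)x+\sqrt{a-a(1-a)x^2}.$$
The function $\varphi$ is concave and increasing, with $\varphi(1)=1$. Since $|u_j|\le\psi_j$ always holds,
$$R_q^q=\max\Big\{\sum_{j\le s}\psi_j^q\varphi(x_j)^q:\ x\in[0,1]^s,\ \sum_{j\le s}\psi_jx_j\le\bar h\Big\}.$$
Part (a) follows from $\max(x,\sqrt a)\le\varphi(x)\le x+\sqrt a$, together with $\psi_j\asymp\tau_0$ and $\sqrt a\,\tau_0\asymp\tau$. Jensen's inequality gives $R_1=h_*\varphi(\bar h/h_*)$, which is (b).

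For (c), put $y=\sqrt{1-a}\,x$. By Cauchy–Schwarz,
$$\varphi(x)^2=a+y\Big[(1-2a)y+2\sqrt{a(1-a)}\sqrt{1-y^2}\Big]\le a+\sqrt{1-a}\,x.\tag{11}$$
Equality holds at $x=0$ and at $x_a=(1-2a)/\sqrt{1-a}$.

Let $m=\min(s,\lceil h/\tau_0\rceil)$, so that $m\asymp h/\tau_0$. Then
$$\sum_j\psi_j^2x_j\le\psi_mh+\sum_{j\le m}(\psi_j^2-\psi_m^2)\le\psi_mh+2m/\nu_0=(1+o(1))\psi_mh.$$
Conversely, set $x_j=x_a$ on the longest initial segment that the budget allows, and $x_j=0$ afterwards. This segment has length of order $m$ and uses a budget $h-O(\tau_0)$. It gives $\sum_j\psi_j^2x_j\ge(1-o(1))\psi_mh$, with equality in (11). Finally, $a\sum_{j\le s}\psi_j^2=(2+o(1))s\log(p/s)/\nu$. ∎

### Proof of Theorem 1

We use a prior with one spike per block, as is standard for sparse means, but with unequal block sizes. Fix $c\in(0,1)$.

Let $(u,v)$ attain (5). Changing signs and projecting $v_j$ onto $[0,u_j]$, we may assume $0\le v_j\le u_j\le R_2$. Take $\Sigma_k=I/\omega_k$ and $N(0,\sigma_k^2)$ errors. Choose $s$ disjoint blocks of sizes $p_j=\lfloor p/(j(1+L))\rfloor$. Uniformly in $j\le s$,
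$$\log p_j\ge\lambda_j^2/2-o(L),\qquad \lambda_j^2\asymp L.$$
Draw independent uniform indices $I_j$, one from each block. At $I_j$, put $(1-c)u_j$ in $\beta_0$ and $(1-c)v_j$ in every source vector. All other entries are zero. These parameters belong to $\Theta(s,h)$.

Fix $j$ and condition on the other indices. Let $P_i$ be the law of the data when $I_j=i$, and let $Q$ be the law when block $j$ is zero. Under $P_i$,
$$\log\frac{dP_i}{dQ}=\frac T2+\sqrt T\,\mathsf N,\qquad T=(1-c)^2\Big(\frac{u_j^2\|X_{0,\cdot i}\|_2^2}{\sigma_0^2}+v_j^2\sum_{k\in\mathcal A}\frac{\|X_{k,\cdot i}\|_2^2}{\sigma_k^2}\Big),$$
where $\mathsf N$ is standard normal and independent of $T$. We have $\mathbb ET\le(1-c)^2\lambda_j^2$. Also $\mathrm{Var}(T)\le C\,\mathbb ET$, because $u_j$ and $v_j$ are bounded. By Chebyshev's inequality, the log likelihood ratio exceeds $(1-c)\lambda_j^2/2$ with probability $O(1/L)$.

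Changing measure to $Q$ on the complementary event shows that any data-dependent list of at most $4/c^2$ indices contains $I_j$ with probability at most
$$O(1/L)+4c^{-2}e^{(1-c)\lambda_j^2/2}/p_j=O(1/L).$$

Suppose the $\ell_q$ error of $\hat\beta$ on block $j$ is below $(1-c)^2u_j$. Then $|\hat\beta_{I_j}|>c(1-c)u_j$, while the block has $\ell_q$ norm below $2(1-c)u_j$. So $I_j$ indexes one of the $\lfloor4/c^2\rfloor$ largest entries of the block, an event of probability $O(1/L)$.

By Markov's inequality, these blocks carry a fraction $o_P(1)$ of $\sum_ju_j^q$, uniformly over estimators. The total error is thus at least $(1-c)^2(1-o_P(1))R_q$. Since $c$ is arbitrary, the theorem follows. ∎

### Proof of Theorem 2

Fix any sequence of distributions, with parameters in $\Theta_1(s,h)$ if $h\le h_*$ and in $\Theta(s,h)$ otherwise. It suffices to prove the bound along this sequence. All bounds below hold w.h.p. Let $S=\mathrm{supp}(\beta_0)$.

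**Step 1: the sources.** Let $w$ be the average of the retained $\beta_k$, with the weights used for $W$. Put $\delta=w-\beta_0$, so that $\|\delta\|_1\le h$. Set $m=s+h/\tau$ if $h\le h_*$, and $m=s$ otherwise. For every $q\in[1,2]$,
$$\||w|\wedge\tau\|_q^q\le Cm\tau^q\le CR_q^q,\tag{12}$$
where the last inequality follows from Proposition 1(a).

A retained source has $t_k^2=L/n_k\le CK\tau^2/\eta$. For $b=\beta_k$, the quantities in Lemma 2 satisfy
$$\max(\Gamma_2^2,\ t_k\|b^\flat\|_1)\le t_k\Gamma_1\le CKm\tau^2/\eta.\tag{13}$$
By (8) and (9), its remainder $r-Eb^\flat$ lies in $\mathcal E(\zeta\tau,\zeta\tau\sqrt m)$ with $\zeta=CK\sqrt m\,\tau/\eta$. This sequence is negligible by C4. Since $K\le p$, the bound holds for all retained sources at once, and hence for their average.

The retained $\nu_k$ sum to at least $(1-\eta)\nu_{\mathcal A}$. Given the designs, the averaged noise therefore has sub-Gaussian coordinates with parameter at most $(1+\eta)/((1-\eta)\nu_{\mathcal A})\le\theta_{\mathcal A}^2$.

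From now on let $b=\beta_0-\hat w$. We have the exact decomposition
$$b=g+d+e,\qquad g=W_{S\setminus\hat S},\qquad d=-\delta_{S\cup\hat S},\qquad e=(w-W)_{S\cup\hat S}.\tag{14}$$
The vector $g$ is $s$-sparse. The rule (4) and Lemma 3 with $B=S$ give, for each fixed $q\in[1,2]$,
$$|g|_{(i)}\le(1+C\eta)\frac{\lambda_i}{\sqrt{\nu_{\mathcal A}}}\quad(i\le s),\qquad \|e\|_q\le\zeta\tau m^{1/q}\le\zeta R_q,\qquad |\hat S|\le C\eta^{-2}m.\tag{15}$$

**Step 2: the target.** Suppose $t=\sqrt{L/n_0}\le\eta^2$, so that the algorithm uses the target. Condition on the sources. For either range of $h$ we have $\||\delta|\wedge t\|_1\le C\bar h$. Proposition 1(a) and (15) then give, both for the chosen $q$ and for $q=1,2$,
$$\||\delta|\wedge t\|_q\le CR_q,\qquad \||b|\wedge t\|_q\le CR_q.\tag{16}$$

Split each entry of $b^\flat$ in proportion to $|g_j|,|d_j|,|e_j|$, writing $b^\flat=g'+d'+e'$. Entrywise,
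$$|g'|\le|g|,\qquad |d'|\le|\delta|\wedge t,\qquad |e'|\le|e|.$$
Apply (9) to each part. All three $\ell_\infty$ bounds are at most $C\tau_0R_2\le\zeta\tau_0$. The $\ell_2$ bounds are as follows.

- For $e'$, the bound is $\zeta R_2$.
- For $d'$, it is $C\tau_0\bar h$. If $\bar h\ge\tau_0$, this is at most $CR_2^2$. Otherwise it is at most $C\tau_0R_2$, and it can be moved into the $\ell_\infty$ part.
- For $g'$, it is $C\Delta$.

Together with (8), this gives
$$D=b+f+\xi+r,\qquad r\in\mathcal E(\zeta\tau_0,\zeta R_2),\qquad \|f\|_2\le C\Delta.$$
Here $f$ is a soft thresholding of $-Eg'$, so it depends only on the sources and $X_0$.

Put $m_q=(R_q/\tau_0)^q$. Proposition 1(a) gives $m_2\le Cm_q$. If $q<2$, the inequality $\min(1,x)\le x^{1-q/2}$ yields
$$\frac{\Delta^2}{\tau_0^2}\le(s\tau^2)^{1-q/2}\,s\Big(\frac{\tau}{\tau_0}\Big)^q\le\zeta m_q.$$
In that case, absorb $f$ into $r$ and take $\mu=b$. If $q=2$, take $\mu=b+f$, noting that $\|f\|_2\le CR_2$.

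Now apply Lemma 3 conditionally on the sources and $X_0$. For any set $B$ determined by the sources with $|B|\le C\eta^{-2}m_q$,
$$\|(D-b)_{\hat F\cup B}\|_q\le\Xi:=\zeta R_q+C\Delta\,\mathbb 1\{q=2\}.\tag{17}$$

The error $\hat\beta_0-\beta_0$ equals $D-b$ on $\hat F$ and $-b$ elsewhere. By passing to subsequences, it suffices to treat the two cases in Steps 3 and 4.

**Step 3: either $h>h_*$ or $\nu_0\asymp\nu_{\mathcal A}$.** Here $m\asymp s$ and $R_q\asymp s^{1/q}\tau_0$. In particular, $\tau_0$ is negligible and the target is used.

By (15), $|\hat S|\le p^{(1+\gamma)/2}$. Hence (4) gives $|W_j|\ge\sqrt{1-\gamma}\,\tau$ on $\hat S$. It follows from (12) and (15) that
$$\sqrt{1-\gamma}\,\tau|\hat S|\le\||w|\wedge\tau\|_1+\|e\|_1\le Cs\tau.$$
So $|\hat S|\le Cs$, and (17) applies with $B=S\cup\hat S$.

Some $G_l$ contains $\hat S$ and has size at most $Cs$. Since $\sum_{i\le N}\log(N/i)\le N$, the rule (4) gives
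$$\|D_{G_l\setminus\hat F}\|_q\le C\theta_0|G_l|^{1/q}(1+\eta\sqrt L)=o(R_q).$$
Therefore $\|b_{\hat S\setminus\hat F}\|_q\le o(R_q)+\Xi$.

It remains to bound the error on $H=S\setminus(\hat S\cup\hat F)$, where $b_j=\beta_{0j}$. Define the norm $\mathcal N(x,y)=(\nu_0x^2+\nu_{\mathcal A}y^2)^{1/2}$.

Among any $i$ elements of $H$, at least $i/(M+1)$ lie in one layer $G_l\setminus G_{l-1}$, where $G_{-1}=\emptyset$. None of them is selected from $G_l$, so one of them satisfies
$$|D_j|\le\theta_0\Big(\sqrt{2\log\big((M+1)|G_l|/i\big)}+\eta\sqrt L\Big).$$
Its rank in $|W|$ is at least $|G_l|/2$, and it is not in $\hat S$. Thus
$$|W_j|\le\theta_{\mathcal A}\Big(\sqrt{2\log(2p/|G_l|)}+\eta\sqrt L\Big).$$
The size $|G_l|$ cancels when these bounds are combined:
$$\mathcal N(D_j,W_j)\le(1+2\eta)\Big(\sqrt{2\log\big(2(M+1)p/i\big)}+\eta\sqrt{2L}\Big)\le(1+C\eta)\lambda_i.$$
Hence the $i$-th largest value of $\mathcal N(D_j,W_j)$ on $H$ is at most $(1+C\eta)\lambda_i$.

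For $j\in H$, let $c_j$ be the largest number in $[0,1]$ with $c_j\mathcal N(\beta_{0j},w_j)\le\mathcal N(D_j,W_j)$. After sorting and padding with zeros, the pairs $c_j(\beta_{0j},w_j)/(1+C\eta)$ are feasible in (5). The triangle inequality for $\mathcal N$ gives
$$(1-c_j)|\beta_{0j}|\le|D_j-b_j|+(\tau_0/\tau)|e_j|.$$
By (15) and (17), $\|b_H\|_q\le(1+C\eta)R_q+\Xi+\zeta R_q$. Summing the errors on $\hat F$, $\hat S\setminus\hat F$ and $H$ proves (6) in this case.

**Step 4: $h\le h_*$ and $\nu_0/\nu_{\mathcal A}\to0$.** Define two nonincreasing vectors, supported on $i\le s$, by
$$g_i^*=\lambda_i/\sqrt{\nu_{\mathcal A}},\qquad d_i^*=\min\Big(\psi_i,\ h-\sum_{j<i}d_j^*\Big).$$

Suppose first that the target is used. By (16), we may take $B=\{j:|\delta_j|>\eta\tau_0\}$ in (17). Define
$$\tilde d_j=\min\big(|d_j|,\ |D_j|+\|g\|_\infty+\eta\tau_0\big)\,\mathbb 1\{j\notin\hat F\}.$$
Outside $\hat F\cup B$ we have $\tilde d_j=|d_j|$. On $B\setminus\hat F$, (14) gives $|d_j|\le\tilde d_j+|e_j|+|D_j-b_j|$. Consequently,
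$$\|\hat\beta_0-\beta_0\|_q\le\big\||g|+\tilde d\big\|_q+2\|e\|_q+\Xi.\tag{18}$$

We have $\|\tilde d\|_1\le h$. The rule (4) for $G_M=[p]$, together with $\|g\|_\infty\le C\tau=o(\tau_0)$, gives $|\tilde d|_{(i)}\le(1+o(1))\psi_i$ uniformly in $i\le s$. Since $h\le h_*$,
$$\sum_{j\le i}|\tilde d|_{(j)}\le(1+o(1))\sum_{j\le i}d_j^*\quad\text{for all }i\le p.\tag{19}$$

If the target is not used, then $\min(h^2,h\tau_0)\le CR_2^2=o(\tau_0^2)$. So $h=o(\tau_0)$ and $d^*=(h,0,\dots,0)$. In this case (18) and (19) hold with $\tilde d=|d|$.

By (15) and (19), for every $i$, the sum of the $i$ largest entries of $|g|+\tilde d$ is at most $1+o(1)$ times that of $g^*+d^*$. The $\ell_q$ norms are monotone under this weak majorization, so
$$\big\||g|+\tilde d\big\|_q\le(1+o(1))\|g^*+d^*\|_q.$$

To compare the right side with $R_q$, put $\pi=(\nu_0/\nu_{\mathcal A})^{1/4}\to0$, so that $g_i^*=\pi^2\psi_i$. Define
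$$(u_i,v_i)=\begin{cases}(d_i^*,0),&d_i^*\ge\pi\psi_i,\\ (g_i^*+d_i^*,\ g_i^*)/(1+2\pi),&\text{otherwise.}\end{cases}$$
In the second case, $\mathcal N(u_i,v_i)\le\lambda_i(1+\pi+\pi^2)/(1+2\pi)\le\lambda_i$. Thus $(u,v)$ is feasible in (5), and $g_i^*+d_i^*\le(1+2\pi)u_i$ for all $i$. Hence $\|g^*+d^*\|_q\le(1+2\pi)R_q$, which completes the proof of (6).

**Step 5: the additional claims.** The first part of (i) is included above. If $h>h_*$, then $s\tau_0^2\asymp R_2^2$ is negligible. Repeat Step 1 with the target as the only source, $\delta=0$, and $\tau_0$ in place of $\tau$. By (14), (15) and Proposition 1(a), the error is at most $(1+C\eta+\zeta)R_q$.

For (ii), the matrix $X_k\Sigma_k^{-1}$ satisfies (2) on a design event of probability $1-O(p^{-2})$. The proof used no other property of $Z$, apart from its being a function of the design. For the target, Lemma 1 gives $\|Eg'\|_\infty\le C\tau_0R_2$, so we may take $f=0$.

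For (iii), the entrywise program is feasible by Lemma 1. By (10) and $\Gamma_2^2\le t\Gamma_1$, the whole remainder satisfies $\|E(\tilde b-b)\|_\infty\le Ct\Gamma_1$. For a source, (12) and (13) bound this by $C(KR_1/\eta)\tau\le\zeta\tau$. For the target, (16) bounds it by $C\tau_0R_1\le\zeta\tau_0$. The proof therefore applies with $f=0$. ∎

### Proof of Theorem 3

The conditions imply $s\to\infty$, $A\to0$, $\tau=o(\tau_0)$ and $h\le h_*$. The relation $R_2=(1+o(1))A$ follows from (11), which holds with equality at $x=0$.

**Upper bound.** By (14) and (15), w.h.p.,
$$\|g\|_2\le(1+o(1))A,\qquad \|g\|_\infty\le C\tau,\qquad \|d\|_1\le h,\qquad \|e\|_2=o(A).$$
Since $|g^\top d|\le C\tau h=o(A^2)$, the error of $\hat w$ is at most $(1+o(1))\sqrt{A^2+h^2}$. This settles the case $h\le\chi A$.

For $\hat w+\tilde b$, put $z=d-\tilde b$, so that $\beta_0-\hat w-\tilde b=g+e+z$. Let $\hat\Sigma=X_0^\top X_0/n_0$. Multiply the Lasso optimality condition by $z$, and use (7) and $\|\tilde b\|_1\ge\|z\|_1-h$. This gives
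$$z^\top\hat\Sigma(g+e+z)+\tfrac12C_2\tau_0\|z\|_1\le2C_2\tau_0h=o(A^2).\tag{20}$$

The vector $g+e$ is independent of $X_0$, so $(g+e)^\top\hat\Sigma(g+e)\le CA^2$. By Cauchy–Schwarz, (20) implies $z^\top\hat\Sigma z+\tau_0\|z\|_1\le CA^2$. Then (7) gives $\|z\|_2\le CA$.

By Lemma 1, replacing $\hat\Sigma$ with $\Sigma_0$ in (20) costs $O(A^3)$. Therefore
$$z^\top\Sigma_0(g+z)\le o(A^2),\qquad |z^\top g|\le C(\tau/\tau_0)A^2=o(A^2).$$
The matrix $\Sigma_0-\frac{\kappa+1}2I$ has operator norm at most $\frac{\kappa-1}2$. It follows that
$$\|z\|_2\le\frac{\kappa-1}{\kappa+1}\|g+z\|_2+o(A).$$
Substituting into $\|g+z\|_2^2=\|g\|_2^2+\|z\|_2^2+o(A^2)$ gives
$$\|g+z\|_2^2\le(1+o(1))\frac{(\kappa+1)^2}{4\kappa}A^2=(1+o(1))(1+\chi^2)A^2.$$

**Lower bound.** We hide a sparse direction in the covariance, as Cai and Guo (2017) do for confidence intervals. A truncation of the likelihood allows that direction to have the full amplitude $A$.

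Fix $c\in(0,1/3)$ and set
$$\alpha^2=\frac{2(1-3c)(s-1)L}{n_{\mathcal A}},\qquad \chi'=\min(h/A,\chi),\qquad \kappa_1=\frac{2\kappa}{\kappa+1},\qquad \kappa_2=\frac{\kappa^2+1}{\kappa+1}.$$
Take $s-1$ disjoint blocks of size $p'=\lfloor(p-1)/(s-1)\rfloor$. Let $u\in\mathbb R^{p-1}$ have one entry $(s-1)^{-1/2}$ in each block, placed uniformly and independently. Let $\iota$ be an independent uniform sign. Define $P_{\iota,u}$ by
$$\beta_0=\alpha\begin{pmatrix}\iota\chi'\\u\end{pmatrix},\qquad
\Sigma_0=\begin{pmatrix}\kappa_1&-\iota\chi'\kappa_1u^\top\\-\iota\chi'\kappa_1u&\kappa_2I\end{pmatrix},\qquad
\beta_k=\alpha\begin{pmatrix}0\\u\end{pmatrix},\quad \Sigma_k=I\quad(k\in\mathcal A).$$
Use Gaussian errors whose variances make every response have variance one. These variances lie in $(0,1]$ eventually, so C2 holds.

The nontrivial $2\times2$ block of $\Sigma_0$ has trace $\kappa+1$ and determinant at least $\kappa_1\kappa_2-\chi^2\kappa_1^2=\kappa$. Hence $I\preceq\Sigma_0\preceq\kappa I$. Also $\alpha\chi'\le h$ eventually, so the parameters lie in $\Theta(s,h)$.

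Let $Q$ be the Gaussian law under which all covariates and responses are independent, with the same variances. For an independent copy $u'$ of $u$, let $J$ be the size of their common support. Then $J\sim\mathrm{Bin}(s-1,1/p')$.

*Target likelihood.* By construction, the first covariate $x_1$ is uncorrelated with the response $y$. Thus $(x_1/\sqrt{\kappa_1},y)$ and $x_{-1}/\sqrt{\kappa_2}$ are each standard normal vectors. Their cross-covariance is $\mathsf a u^\top$, where $\mathsf a\in\mathbb R^2$ does not depend on $u$ and
$$\|\mathsf a\|_2^2\le\frac{(\kappa-1)^2}{2(\kappa^2+1)}+O(\alpha^2)\le\frac12.$$
By Mehler's formula, the likelihood ratio of a standard normal pair with correlation $\varrho$ against independence is $\sum_{i\ge0}\varrho^iH_i\otimes H_i$, where the $H_i$ are the orthonormal Hermite polynomials. For fixed $\iota$, the target likelihood ratios therefore satisfy
$$\mathbb E_Q[\mathcal T_u\mathcal T_{u'}]=(1-\|\mathsf a\|_2^2\,u^\top u')^{-n_0}\le e^{n_0J/(s-1)}=p^{o(1)J}.\tag{21}$$

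*Source likelihood.* For $I\subset\mathrm{supp}(u)$, let $\mathcal L_I$ be the likelihood ratio of the source responses and the source columns in $I$. It depends on $u$ only through $I$. It is the likelihood ratio of $n_{\mathcal A}$ normal pairs with correlation $\varrho\le\alpha$, where $n_{\mathcal A}\varrho^2=2(1-3c)L|I|$. A Gaussian integral gives
$$\mathbb E_{P_{\iota,u}}[\mathcal L_I^{\,c}]=(1-\varrho^2)^{-cn_{\mathcal A}/2}(1-c^2\varrho^2)^{-n_{\mathcal A}/2}=p^{(1+o(1))c(1+c)(1-3c)|I|}.$$
By Markov's inequality, $P_{\iota,u}(\mathcal L_I>p^{(1-c)|I|})\le p^{-c^2|I|}$. Since $s=p^{o(1)}$, a union bound over nonempty $I$ shows that
$$\Omega_u=\{\mathcal L_I\le p^{(1-c)|I|}\ \text{for all }I\subset\mathrm{supp}(u)\}$$
has $P_{\iota,u}$-probability $1-o(1)$.

Now let $I$ be the common support of $u$ and $u'$. Under $Q$, condition on the source responses and the columns in $I$. The two full source likelihood ratios are then independent, each with conditional mean $\mathcal L_I$. Hence
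$$\mathbb E_Q\big[\mathcal L_{\mathrm{supp}(u)}\mathcal L_{\mathrm{supp}(u')}\mathbb 1_{\Omega_u}\big]\le\mathbb E_Q\big[\mathcal L_I^2\,\mathbb 1\{\mathcal L_I\le p^{(1-c)J}\}\big]\le p^{(1-c)J}.\tag{22}$$

*Conclusion.* Put $\tilde{\mathcal L}_u=\mathcal T_u\mathcal L_{\mathrm{supp}(u)}\mathbb 1_{\Omega_u}$. By (21) and (22), $\mathbb E_Q[\tilde{\mathcal L}_u\tilde{\mathcal L}_{u'}]\le p^{(1-c/2)J}$. Moreover,
$$\mathbb E\,p^{(1-c/2)J}\le\exp\big(sp^{1-c/2}/p'\big)\to1,\qquad P(J=0)\to1.$$
Thus $\mathbb E_u\tilde{\mathcal L}_u\to1$ in $L^2(Q)$. For each sign $\iota$, the mixture of $P_{\iota,u}$ over $u$ is then within $o(1)$ of $Q$ in total variation. For any estimator, it follows that $\iota\hat\beta_1\le0$ with probability at least $1/2-o(1)$. On this event the first coordinate has error at least $\alpha\chi'$.

Let $\hat u$ be a unit vector in the direction of the remaining coordinates $\hat\beta_{-1}$, chosen arbitrarily if they vanish. For each $\iota$, Cauchy–Schwarz in the Frobenius inner product gives
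$$\mathbb E\big[(\hat u^\top u)^2\mathbb 1_{\Omega_u}\big]=\mathbb E_Q\big\langle\hat u\hat u^\top,\ \mathbb E_u[\tilde{\mathcal L}_uuu^\top]\big\rangle\le\Big(\mathbb E\big[p^{(1-c/2)J}\mathbb 1\{J\ge1\}\big]\Big)^{1/2}\to0.$$
Therefore $\|\hat\beta_{-1}-\alpha u\|_2^2\ge\alpha^2(1-(\hat u^\top u)^2)=(1-o_P(1))\alpha^2$. With probability at least $1/2-o(1)$, uniformly over estimators,
$$\|\hat\beta-\beta_0\|_2^2\ge(1-o(1))\alpha^2(1+\chi'^2)=(1-3c-o(1))(R^\dagger)^2.$$
Since $c$ is arbitrary, the proof is complete. ∎
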